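# The Worst-Case Number of Iterations of Reweighted $\ell_1$ Methods for $\ell_1-\ell_p$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iterative reweighted $\ell_1$ method with a fixed parameter $\epsilon$ for minimizing $\|Ax-b\|_1+\lambda\|x\|_p^p$, where $A\in\mathbb R^{m\times n}$ and $0<p<1$. Xiu, Kong, Li and Qi proved that its accumulation points are generalized first-order stationary points when $\epsilon$ is below an explicit threshold. We show that, below this threshold and for each fixed $n$, the worst-case number of iterations needed to reach such a point is $\Theta(m^n)$. The lower bound persists for almost orthogonal columns and a Lasso starting point. If the subproblems return basic solutions, the method stops within $2^m$ iterations, however large $n$ is, and exponential dependence on $m$ is unavoidable. This independence of $n$ ends at the threshold. If $\epsilon$ may exceed it by any factor greater than one, then $\Omega(n^{\lfloor m/2\rfloor})$ iterations can be needed for each fixed $m\ge2$.

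**Keywords:** $\ell_1-\ell_p$ minimization, iterative reweighted $\ell_1$ method, generalized first-order stationary point, finite termination, worst-case complexity

## 1 Introduction

Sparse recovery under heavy-tailed noise leads to the $\ell_1-\ell_p$ minimization problem

$$\min_{x\in\mathbb R^n}\ f(x)+\lambda\|x\|_p^p,\qquad f(x):=\|Ax-b\|_1, \tag{1}$$

where $A=[A_1,\dots,A_n]\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\lambda>0$ and $0<p<1$. A common way to handle a concave penalty is to solve a sequence of weighted $\ell_1$ problems, as in Candès et al. [4]. Lu [6] found, for smooth losses, a reweighting rule whose approximation parameter need not tend to zero. Xiu et al. [13, Algorithm 4] carried this rule over to (1). Their method is

$$x^{k+1}\in\operatorname*{argmin}_x\Big\{f(x)+\sum_{i=1}^n w(x_i^k)|x_i|\Big\}, \tag{2}$$

where

$$w(t):=\lambda p\max\{|t|,\tau\}^{p-1},\qquad \tau:=\Big(\frac{\epsilon}{\lambda n}\Big)^{1/p}.$$

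They proved [13, Theorem 4.1] that if

$$0<\epsilon<\epsilon_A:=\lambda n\Big(\frac{\max_i\|A_i\|_1}{\lambda p}\Big)^{\frac p{p-1}}, \tag{3}$$

then each accumulation point $x$ is a *generalized first-order stationary point*, meaning that

$$0\in(\partial f(x))_i\,x_i+\lambda p|x_i|^p,\qquad i=1,\dots,n. \tag{4}$$

Here $(\partial f(x))_i$ is the set of $i$th entries of the subgradients of $f$ at $x$. No bound on the number of iterations was given.

Several related results are known. Mangasarian [8] proved finite termination of successive linearization for concave minimization over a polyhedron. For smooth losses, Wang et al. [11, 12] established eventual stability of the support and convergence rates for reweighted $\ell_1$ methods. Abbaszadehpeivasti et al. [1] obtained sharp rates for the difference-of-convex algorithm under smoothness assumptions. These results do not determine the length of a run of (2) in terms of $m$ and $n$. Long runs have been constructed for the simplex method [2, 5], the Lasso homotopy [7] and the $k$-means method [10], but we know of no matching upper and lower bounds of this kind for reweighted $\ell_1$ methods.

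We therefore ask what the best quantitative form of [13, Theorem 4.1] is, and whether the threshold (3) matters for it. Our answers hold for all $p\in(0,1)$ and $\lambda>0$.

* Under (3), the worst-case number of iterations needed to satisfy (4) is $\Theta(m^n)$ for fixed $n$.
* Suppose also that the subproblems return basic solutions, which is automatic when their solutions are unique. Then this number lies between $3\lfloor m/(4n)\rfloor^n$ and $(em/n)^n$ for $m\ge4n$, and between $2^{\lfloor m/8\rfloor}$ and $2^m$ for $n\ge m\ge8$.
* If (3) is relaxed to $\epsilon\le\rho\,\epsilon_A$ with any $\rho>1$, no bound independent of $n$ survives. For fixed $m\ge2$ the method can make $\Omega(n^{\lfloor m/2\rfloor})$ moves, each uniquely determined.

Condition (4) is weak, since it allows a different subgradient in each coordinate. A lower bound for reaching it must therefore keep a descent direction along some coordinate axis at every iterate. Our main construction does so by making the iterates behave like an odometer.

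Section 2 contains the upper bounds. Sections 3 and 4 give the lower bounds below and above the threshold, respectively. Section 5 records what remains open.

## 2 Preliminary

This section fixes the notation and bounds the length of a run from above.

### 2.1 Notation

We write $t_+=\max\{t,0\}$ and $U:=w(0)=\lambda p\tau^{p-1}$. Then

$$\frac{\epsilon}{\epsilon_A}=\Big(\frac{\max_i\|A_i\|_1}{U}\Big)^{\frac p{1-p}}, \tag{5}$$

so (3) says that $\|A_i\|_1<U$ for all $i$. The violation of (4) is measured by

$$\operatorname{res}(x):=\max_i\operatorname{dist}\big(0,\ (\partial f(x))_i\,x_i+\lambda p|x_i|^p\big).$$

This is at most the residual computed from any single subgradient.

Let $H(t)=\int_0^{|t|}w(r)\,dr$ and $F_\epsilon(x)=f(x)+\sum_iH(x_i)$. Up to a constant, the objective in (2) is

$$G_k(x):=f(x)+\sum_{i=1}^n\big[H(x_i^k)+w(x_i^k)(|x_i|-|x_i^k|)\big].$$

Since $H$ is concave on $[0,\infty)$, we have $G_k\ge F_\epsilon$, with equality at $x^k$. Hence $F_\epsilon(x^k)$ is non-increasing. The *stopping index* $\nu$ of a run is the least $k\ge0$ such that $x^k$ itself minimizes $G_k$.

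A point $x$ with support $T$ is *basic* if there is a set $I$ of $|T|$ rows such that $A_{I,T}$ is nonsingular and $A_{I,T}x_T=b_I$. The origin is basic. These points are the vertices of the arrangement formed by the hyperplanes $(Ax-b)_j=0$ and $x_i=0$. The function $G_k$ is coercive and affine on each face of this arrangement, so it has a basic minimizer. We call a run *basic* if $x^k$ is basic for all $k\ge1$.

### 2.2 Upper bounds for the stopping index

The counting argument below is of the classical type in [8]. The additional observation is that (3) makes the supports nested.

**Lemma 2.1** *If $0\le k\le l<\nu$, then $x^k$ does not minimize $G_l$.*

**Proof** We have $\min G_l<G_l(x^l)=F_\epsilon(x^l)\le F_\epsilon(x^k)\le G_l(x^k)$. □

**Theorem 2.2** *Consider a run of (2) with any $\epsilon>0$.*

*(i) We have $\nu\le\sum_{j=0}^n2^j\binom{m+n}j$. If the run is basic, then $\nu\le\binom{m+n}n$.*

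*(ii) If (3) holds, then $x^\nu$ satisfies (4). If in addition the run is basic, then*

$$\nu\le\sum_{j=0}^{\min\{m,n\}}\binom mj\le2^m.$$

**Proof** (i) Two points with the same sign vector of $(Ax-b,x)$ have the same subdifferential of every $G_l$. Since $x^l$ minimizes $G_{l-1}$, Lemma 2.1 shows that the iterates $x^k$ with $1\le k\le\nu$ have distinct sign vectors.

An arrangement of $N$ hyperplanes in $\mathbb R^n$ has at most $\sum_{j\le n}2^j\binom Nj$ faces. This follows by induction, because a new hyperplane adds at most two faces for each face of the arrangement induced on it. This proves the first bound. The second holds because there are at most $\sum_j\binom nj\binom mj=\binom{m+n}n$ basic points.

(ii) Let $x$ minimize $G_k$. There is $\xi\in\partial f(x)$ with $\xi_i=-w(x_i^k)\operatorname{sgn}(x_i)$ whenever $x_i\ne0$. Since $|\xi_i|\le\|A_i\|_1<U$, it follows that $|x_i^k|>\tau$ for all such $i$.

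Taking $k=\nu$ and $x=x^\nu$ gives (4). Taking $x=x^{k+1}$ shows that the supports of the iterates are nested. Thus at most one support of each size $j$ occurs, and at most $\binom mj$ basic points have this support. □

The bound $2^m$ needs the run to be basic. Take $m=1$ and $f(x)=M|\sum_ix_i-1|$ with $\lambda pn^{1-p}<M<U$. If $x^k$ is in the unit simplex, the solutions of (2) form the face spanned by the coordinates where $x^k$ is largest. By always choosing a point with one positive entry smaller than the other, equal, positive entries, one loses a single coordinate per step and obtains $\nu=n-1$.

## 3 Lower bounds below the threshold

We first construct long runs for a model with a concave quadratic penalty, and then transfer them to (1).

### 3.1 A quadratic model

A function *with $r$ hinges* is a function $g(y)=c^Ty+\sum_{j=1}^r(\ell_j(y))_+$ with each $\ell_j$ affine. Linearizing the concave part of $g(y)-\frac12y^TDy$ gives the iteration $Dy^{k-1}\in\partial g(y^k)$.

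**Definition 3.1** *A chain of length $N$ in $\mathbb R^d$ with $r$ hinges consists of a function $g$ with $r$ hinges, a positive diagonal matrix $D$, and points $y^0,\dots,y^N\in\mathbb R^d$ such that*

*(C1) $Dy^{k-1}\in\operatorname{int}\partial g(y^k)$ for $1\le k\le N$;*

*(C2) for each $0\le k\le N$ there is an $i$ with $(Dy^k)_i\notin(\partial g(y^k))_i$;*

*(C3) $y_d^k<y_d^N$ for $0\le k<N$.*

For example,

$$g(y)=-\tfrac12y+\sum_{j=1}^N(y-j)_+,\qquad D=1,\qquad y^k=k \tag{6}$$

is a chain of length $N$ in $\mathbb R$ with $N$ hinges. Indeed, $\partial g(0)=\{-\frac12\}$ and $\partial g(k)=[k-\frac32,k-\frac12]$ for $k\ge1$.

The next lemma is the main step. A new variable rests on a slightly tilted hyperplane while the old chain runs. The last step of that chain releases it. It then moves forward, sends the old variables back to their first position, and comes to rest on the next hyperplane. Multiplying the length of a run by adding a dimension goes back to Klee and Minty [5], and gadgets that restart one another appear in Vattani's construction for $k$-means [10].

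**Lemma 3.2** *Suppose there is a chain of length $N\ge3$ in $\mathbb R^d$ with $r$ hinges. Then, for every integer $K\ge1$, there is a chain of length $KN$ in $\mathbb R^{d+1}$ with $r+4K$ hinges.*

**Proof** Let $v=D(y^N-y^0)$ and $\ell(y)=v^T(y-y^1)$. Choose $a>0$ with $|\ell(y^k)|\le a/4$ for all $k$. By (C3), a large positive multiple $t(y)$ of $y_d-y_d^N$ satisfies, for some $B>a$,

$$t(y^N)=0,\qquad -B<t(y^k)<-a\quad(0\le k<N).$$

Let $\gamma>3B$ be a large parameter. For $(y,s)\in\mathbb R^d\times\mathbb R$ and $j=0,\dots,K-1$, define the affine functions

$$\begin{aligned}
Q_j&=2a(s-4j-1)+2\ell(y),\\
R_j&=2a(s-4j-2)-2\ell(y),\\
S_j&=(4\gamma-2B-3a)\,(s-4j-4+B/\gamma),\\
P_j&=(2B-a)\,(s-4j-4-t(y)/\gamma).
\end{aligned}$$

Put $\hat D=\operatorname{diag}(D,\gamma)$ and

$$\hat g(y,s)=g(y)-as+\sum_{j=0}^{K-1}\big[(Q_j)_++(R_j)_++(S_j)_++(P_j)_+\big].$$

The new points are $z^0=(y^N,0)$ and $z^{jN+k}=(y^k,4j+\sigma_k)$ for $0\le j<K$ and $1\le k\le N$, where

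$$\sigma_1=1,\qquad\sigma_2=4-B/\gamma,\qquad\sigma_k=4+t(y^k)/\gamma\quad(3\le k\le N).$$

Thus $z^{jN}=(y^N,4j)$ for $0\le j\le K$, and (C3) holds. We also set $\sigma_0=0$.

We first compute the subdifferentials. For $y=y^k$, the values of $s-4j$ at which $Q_j,R_j,S_j,P_j$ vanish satisfy

$$\tfrac34\le1-\ell(y)/a<2+\ell(y)/a<4-B/\gamma<4+t(y)/\gamma\le4.$$

Hence exactly one function in the list $Q_0,R_0,S_0,P_0,Q_1,\dots$ vanishes at $z^{jN+k}$. Those before it are positive and those after it are negative. The gradients of the four functions with a given index sum to $(-h,4\gamma)$, where $h=(2B-a)\nabla t/\gamma$.

It follows that $\partial\hat g(z^{jN+k})$ is the image of the pairs $(\xi,\theta)\in\partial g(y^k)\times[0,1]$ under the invertible affine map described below. As $\theta$ goes from $0$ to $1$, the last column runs through the stated interval.

| $k$ | vanishing function | $y$-component | $s$-component minus $4j\gamma$ |
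|---|---|---|---|
| $1$ | $Q_j$ | $\xi+2\theta v-jh$ | $[-a,\ a]$ |
| $2$ | $S_j$ | $\xi-jh$ | $[3a,\ 4\gamma-2B]$ |
| $\ge3$ | $P_j$ | $\xi-(j+\theta)h$ | $[4\gamma-2B,\ 4\gamma-a]$ |

To prove (C1), we show that $\hat Dz^{jN+k-1}$ corresponds to an interior pair $(\xi,\theta)$. Its $s$-component minus $4j\gamma$ is $\gamma\sigma_{k-1}$.

* For $k=1$ this value is $0$, so $\theta=\frac12$. The $y$-component is $Dy^N$, so $\xi=Dy^N-v+jh=Dy^0+jh$.
* For $k=2$ it is $\gamma\in(3a,4\gamma-2B)$. Thus $0<\theta<1$ and $\xi=Dy^1+jh$.
* For $k\ge3$ it lies in $[4\gamma-B,4\gamma-a)$. Thus $0<\theta<1$ and $\xi=Dy^{k-1}+(j+\theta)h$.

In each case $\xi\to Dy^{k-1}$ as $\gamma\to\infty$. By (C1) for the old chain, $\xi\in\operatorname{int}\partial g(y^k)$ for large $\gamma$.

It remains to prove (C2). At $z^0$ the $s$-component of every subgradient is $-a$, whereas $\gamma s=0$. For $k=1$ and $k=2$, the numbers $\gamma\sigma_1=\gamma$ and $\gamma\sigma_2=4\gamma-B$ lie to the right of the respective intervals in the table. For $k\ge3$, the $y$-components of the subgradients are within $K\|h\|$ of $\partial g(y^k)$. Since $(\partial g(y^k))_i$ is closed, the index $i$ given by (C2) for the old chain still works for large $\gamma$. □

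### 3.2 Transfer to $\ell_1-\ell_p$ minimization

Far from the origin, the $\ell_p$ penalty is close to a quadratic on a large region. This lets us realize any chain at the cost of one more row.

**Lemma 3.3** *Suppose there is a chain of length $N$ in $\mathbb R^d$ with $r$ hinges. Let $p\in(0,1)$ and $\lambda,\Delta>0$. Then there are $A\in\mathbb R^{(r+1)\times d}$, $b$, and points $x^0,\dots,x^N\in(2,\infty)^d$ such that $\operatorname{res}(x^k)>\Delta$ for $0\le k\le N$, and*

$$-\big(\lambda p\,(x_i^{k-1}+\delta_i)^{p-1}\big)_{i=1}^d\in\operatorname{int}\partial f(x^k)\qquad\text{for }1\le k\le N,\ \delta\in[-2,2]^d. \tag{7}$$

**Proof** For a large number $X$, put

$$\alpha_i=\Big(\frac{D_{ii}X^{2-p}}{\lambda p(1-p)}\Big)^{1/2},\qquad\beta_i=\alpha_i\lambda pX^{p-1},$$

and change variables by $x_i=X+\alpha_iy_i$. Let $x^k$ correspond to $y^k$. As $X\to\infty$, we have $\alpha_i\to\infty$ and $\alpha_i/X\to0$, so eventually $x_i^k>2$. Taylor's formula gives, uniformly in $k$ and $|\delta_i|\le2$,

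$$\begin{aligned}\alpha_i\lambda p\,(x_i^k+\delta_i)^{p-1}&=\beta_i-D_{ii}y_i^k-D_{ii}\delta_i/\alpha_i+O(\alpha_i^3X^{p-3})\\&=\beta_i-D_{ii}y_i^k+o(1),\end{aligned} \tag{8}$$

because $\alpha_i^3X^{p-3}=O(X^{-p/2})$.

Using $t_+=(|t|+t)/2$, write

$$g(y)-\beta^Ty+C=\ell_0(y)+\tfrac12\sum_{j=1}^r|\ell_j(y)|,$$

where $\ell_0$ is affine and the constant $C$ is so large that $\ell_0(y^k)>0$ for all $k$. Define

$$f(x)=|\ell_0(y)|+\tfrac12\sum_{j=1}^r|\ell_j(y)|.$$

This has the form $\|Ax-b\|_1$ with $r+1$ rows, and

$$\operatorname{diag}(\alpha)\,\partial f(x^k)=\partial g(y^k)-\beta. \tag{9}$$

For large $X$, (7) follows from (8), (9) and (C1). Moreover,

$$(\partial f(x^k))_i\,x_i^k+\lambda p(x_i^k)^p=\frac{x_i^k}{\alpha_i}\Big[(\partial g(y^k))_i-D_{ii}y_i^k+o(1)\Big].$$

By (C2), the set in brackets stays away from zero for some $i$. Since $x_i^k/\alpha_i\to\infty$, we get $\operatorname{res}(x^k)>\Delta$ for large $X$. □

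We can now state the main result.

**Theorem 3.4** *Let $p\in(0,1)$, $\lambda,\Delta>0$, $1\le d\le n$ and $m\ge4d$, and put*

$$N=3\Big\lfloor\frac m{4d}\Big\rfloor^d.$$

*There are $A\in\mathbb R^{m\times n}$, $b$ and $x^0$ such that, for every $\epsilon$ satisfying (3), the first $N$ subproblems of (2) have unique solutions and*

$$\operatorname{res}(x^k)>\Delta,\qquad k=0,\dots,N.$$

*The same iterates are produced by the weights $\lambda p(|x_i^k|+\epsilon_i^k)^{p-1}$ for any $\epsilon_i^k\in(0,1]$. These are the weights in the $\ell_1$ versions of Algorithms 1 and 3 of [13].*

**Proof** Let $K=\lfloor m/(4d)\rfloor$. Start from the chain (6) of length $3K$ and apply Lemma 3.2 a total of $d-1$ times. This gives a chain of length $N$ in $\mathbb R^d$ with $4Kd-K\le m-1$ hinges. Apply Lemma 3.3, and pad the data and the points with zeros. The added coordinates vanish in every subproblem solution, since their columns are zero and their weights are positive.

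By (7), zero is an interior point of the subdifferential at $x^k$ of the convex function

$$f(x)+\sum_{i\le d}\lambda p\,(x_i^{k-1}+\delta_i)^{p-1}|x_i|$$

on $\mathbb R^d$. Hence $x^k$ is its unique minimizer. Taking $\delta_i=\epsilon_i^{k-1}$ proves the last assertion.

For $\delta=0$, (7) and (3) also give $\lambda p(x_i^{k-1})^{p-1}\le\|A_i\|_1<U$. Therefore $w(x_i^{k-1})=\lambda p(x_i^{k-1})^{p-1}$ for $i\le d$, and (2) generates $x^1,\dots,x^N$. □

**Corollary 3.5** *Fix $p$ and $\lambda$, and consider the worst case, over all runs of (2) satisfying (3), of the first index $k$ at which (4) holds. For fixed $n$ it is $\Theta(m^n)$ as $m\to\infty$. Over basic runs it lies between $3\lfloor m/(4n)\rfloor^n$ and $(em/n)^n$ if $m\ge4n$, and between $2^{\lfloor m/8\rfloor}$ and $2^m$ if $n\ge m\ge8$.*

**Proof** The upper bounds follow from Theorem 2.2 and $\sum_{j\le n}\binom mj\le(em/n)^n$ for $m\ge n$. For the lower bounds take $d=n$ and $d=\lfloor m/8\rfloor$ in Theorem 3.4. □

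Neither good conditioning nor the starting point used in the experiments of [13] improves the order $m^n$.

**Proposition 3.6** *Let $m\ge6n$ and $\eta>0$. The conclusions of Theorem 3.4 hold with $N=3\lfloor(m-2n)/(4n)\rfloor^n$ for an instance in which $A$ has condition number at most $1+\eta$ and the starting point is the unique minimizer of $\frac12\|Ax-b\|_2^2+\lambda\|x\|_1$.*

**Proof** Take the instance of Theorem 3.4 with $m-2n$ rows and $d=n$. Let $L>\max_k\|x^k-x^0\|_\infty$, and append the $2n$ residuals $M(x_i-x_i^0\pm L)$. Near each $x^k$ they add a constant to $f$, so (7) and $\operatorname{res}$ are unchanged there.

The new rows add $2M^2I$ to $A^TA$. They also add $M^2\|x-x^0\|_2^2$ and a constant to the Lasso objective. As $M\to\infty$, the condition number therefore tends to one, and the Lasso solution $\tilde x^0$ tends to $x^0$.

For large $M$ we have $\partial f(\tilde x^0)\subseteq\partial f(x^0)$, and hence $\operatorname{res}(\tilde x^0)>\Delta$ by continuity of the other terms. The shift $\tilde x^0-x^0$ is absorbed by $\delta$ in (7), so the proof of Theorem 3.4 applies to the run from $\tilde x^0$. □

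## 4 Lower bounds above the threshold

Above the threshold, a zero coordinate can return to the support. We show that an arbitrarily small excess already allows very long runs with few rows.

### 4.1 A linear program that traces a parabola

The following program is a base-$K$ form of the sawtooth representation of the square used by Yarotsky [14]. Related constructions are the lifted polygons of Ben-Tal and Nemirovski [3] and the large shadows of Amenta and Ziegler [2].

Fix integers $d,K\ge1$. The variables are $y$ and $\mu_{ij}$, for $1\le i\le d$ and $0\le j\le K$. Put

$$\pi_{ij}=j\bmod2\quad(i<d),\qquad\pi_{dj}=0,\qquad c_{ij}=\tfrac12K^{-2i}(j^2-\pi_{ij}).$$

Abbreviate $z_1=y$ and $z_{i+1}=\sum_j\pi_{ij}\mu_{ij}$, and define

$$\phi_i=\sum_j\mu_{ij}-1,\qquad\psi_i=z_i-\frac1K\sum_jj\mu_{ij},\qquad i=1,\dots,d.$$

**Lemma 4.1** *Let $y^k=k/K^d$, where $0\le k\le K^d$. The linear program*

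$$\min\ c^T\mu-y^ky\quad\text{s.t.}\quad\phi_i=\psi_i=0\ \ (1\le i\le d),\quad\mu\ge0 \tag{10}$$

*has a unique solution, and this solution has $y=y^k$.*

**Proof** At a feasible point, each $\mu_i$ is a probability distribution on $\{0,\dots,K\}$ with mean $Kz_i$. Let $V_i$ be the variance of $j$ minus the variance of $\pi_{ij}$ under this distribution. Then

$$V_i=\sum_{j<l}\mu_{ij}\mu_{il}\big[(l-j)^2-(\pi_{il}-\pi_{ij})^2\big]\ge0.$$

For $i<d$, equality holds exactly when $\mu_i$ is supported within a pair of consecutive integers. For $i=d$, it holds exactly when $\mu_d$ is a point mass.

Since $\pi_{ij}^2=\pi_{ij}$, we have $\sum_j(j^2-\pi_{ij})\mu_{ij}=V_i+K^2z_i^2-z_{i+1}^2$. Summing over $i$ and using $z_{d+1}=0$ gives

$$c^T\mu-y^ky=-\tfrac12(y^k)^2+\tfrac12(y-y^k)^2+\tfrac12\sum_{i=1}^dK^{-2i}V_i.$$

It suffices to show that exactly one feasible point has $y=y^k$ and all $V_i=0$.

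For $i<d$, the value $z_i\in[0,1]$ and the condition $V_i=0$ determine $\mu_i$. Then $z_{i+1}$ is the distance from $Kz_i$ to the nearest even integer. By induction, $z_i\in[0,1]\cap K^{-(d-i+1)}\mathbb Z$. In particular $Kz_d$ is an integer, and the point mass at $Kz_d$ is the unique choice of $\mu_d$ with $V_d=0$. □

### 4.2 Long runs near the threshold

We embed (10) in (2), representing $\mu$ by coordinates smaller than $\tau$ and $y$ by a coordinate larger than $\tau$.

**Theorem 4.2** *Let $p\in(0,1)$, $\lambda,\epsilon>0$ and $\rho>1$. Let $m\ge2$, $d=\lfloor m/2\rfloor$ and $n\ge2d+1$, and put*

$$N=\Big(\Big\lfloor\frac{n-1}d\Big\rfloor-1\Big)^d.$$

*There are $A\in\mathbb R^{m\times n}$, $b$ and $x^0$ with $\epsilon\le\rho\,\epsilon_A$ such that the first $N$ subproblems of (2) have unique solutions and $\nu\ge N$.*

**Proof** Let $K=\lfloor(n-1)/d\rfloor-1$. We use $2d$ rows and $d(K+1)+1$ columns, and pad with zeros. Let $(\mu^k,y^k)$ solve (10), and consider the penalty function

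$$\Psi_k(\mu,y)=c^T\mu-y^ky+M\sum_i\big(|\phi_i|+|\psi_i|\big)+M\sum_{i,j}(-\mu_{ij})_+.$$

Choose an optimal multiplier vector for each of the programs (10), and take $M$ larger than their maximum norms. Then $(\mu^k,y^k)$ is the unique minimizer of $\Psi_k$. Since $\Psi_k$ is polyhedral, it is also the unique minimizer of $\Psi_k+ry$ for all sufficiently small $|r|$.

For a small $\alpha>0$, put

$$E=\lambda p(1-p)(2\tau)^{p-2}\alpha^2,\qquad W=\alpha w(2\tau)+EK^{-d},\qquad C=U\tau/2,$$

$$q_{1j}=C+Ec_{1j}-Wj/K,\qquad q_{ij}=C+Ec_{ij}\quad(i\ge2).$$

As $\alpha\to0$, we have $E,W\to0$ and $q_{ij}\to C$. We may thus assume $EM\le q_{ij}\le2C$. Introduce the coordinates

$$x_*=2\tau+\alpha y,\qquad x_{ij}=q_{ij}\mu_{ij}/U,$$

and define $A$ and $b$ by

$$f(x)=(C+EM)\sum_{i=1}^d|\phi_i|+(W+EM)|\psi_1|+EM\sum_{i=2}^d|\psi_i|.$$

The column of $x_{ij}$ has $\ell_1$ norm $(U/q_{ij})(C+O(\alpha))$, which tends to $U$. The column of $x_*$ has norm $(W+EM)/\alpha$, which tends to $w(2\tau)<U$. By (5), $\epsilon\le\rho\,\epsilon_A$ for small $\alpha$.

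Let $x^k$ correspond to $(\mu^k,y^k)$, and consider the subproblem built at $x^{k-1}$, where $1\le k\le N$. Since $0\le x_{ij}^{k-1}\le\tau$, each $x_{ij}$ has weight $U$. By Taylor's formula and $y^{k-1}=y^k-K^{-d}$, the weight $\omega$ of $x_*$ satisfies

$$\alpha\omega=W-Ey^k+Er_k,\qquad r_k=O(\alpha).$$

Using $|x_*|\ge x_*$ and $|\mu_{ij}|=\mu_{ij}+2(-\mu_{ij})_+$, the weighted $\ell_1$ term is at least

$$2\tau\omega+dC+C\sum_i\phi_i+W\psi_1+E\big(c^T\mu-y^ky+r_ky\big)+2\sum_{i,j}q_{ij}(-\mu_{ij})_+.$$

After adding $f$, we see that the objective of the subproblem is at least

$$2\tau\omega+dC+E\big(\Psi_k(\mu,y)+r_ky\big),$$

with equality at $x^k$. For small $\alpha$, the point $x^k$ is therefore its unique minimizer. Since $x^k\ne x^{k-1}$ for $1\le k\le N$, we conclude that $\nu\ge N$. □

In the $N$ steps just constructed, only one coordinate exceeds $\tau$. We close by showing that the exponent $\lfloor m/2\rfloor$ cannot be raised with any bounded number of such coordinates.

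**Proposition 4.3** *Fix $m$ and $r$. Suppose that a run of (2) has $\nu\ge N$, and that there is a set $R$ of $r$ indices with $|x_i^k|\le\tau$ for all $i\notin R$ and $0\le k<N$. Then $N=O(n^{\lfloor m/2\rfloor})$, with a constant depending only on $m$ and $r$.*

**Proof** Let $\mathcal P=\{u\in\mathbb R^m:\|u\|_\infty\le1,\ |A_i^Tu|\le U\text{ for }i\notin R\}$. By linear programming duality,

$$\tilde f(y):=\min_{x:\,x_R=y}\Big\{f(x)+U\sum_{i\notin R}|x_i|\Big\}=\max_{u\in\mathcal P}u^T(A_Ry-b).$$

For $1\le k\le N$, the point $x^k$ attains the minimum defining $\tilde f(x_R^k)$, and $x_R^k$ minimizes $\tilde f(y)+\sum_{i\in R}w(x_i^{k-1})|y_i|$.

Label each $y$ by its sign vector and by the face of $\mathcal P$ on which the maximum is attained. Points with the same label have the same subdifferential for each of these reduced objectives. If $x_R^k$ and $x_R^l$ had the same label with $1\le k<l\le N$, then $x^k$ would minimize $G_{l-1}$, contrary to Lemma 2.1.

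Hence $N$ is at most $3^r$ times the number of faces of $\mathcal P$. By McMullen's upper bound theorem [9], a polytope of fixed dimension $m$ with at most $2(m+n)$ facets has $O(n^{\lfloor m/2\rfloor})$ faces. □

## 5 Concluding remarks

The convergence theorem of [13] for fixed $\epsilon$ can be strengthened to termination within $O(m^n)$ iterations for fixed $n$, and this order cannot be improved, even for the coordinatewise test (4) with an arbitrary fixed tolerance. For basic runs with $m\ge2$, the threshold (3) also marks where the iteration count begins to grow with $n$.

Two gaps remain. Below the threshold, we have not determined the base of the exponential growth in $m$ when $n$ is unrestricted. Above it, for fixed $m$ and arbitrary basic runs, the exponent of $n$ is only located between $\lfloor m/2\rfloor$ and $m$. Our examples use real data on widely separated scales, and we make no claim about their bit size or about the behavior of the method on random data.
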